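\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Her}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Rank Thresholds for Passing from Real to Complex Null Space Conditions in Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nuclear norm minimization is used to recover both real and complex low-rank matrices, and its success is characterized by null space conditions. Yi and Xu found the exact condition for a given real square matrix, and carried their real counterexample over to the complex field by complexifying its null space. In this paper, we determine how far such a passage from real to complex recovery can go. Let $n$ be the smaller matrix dimension, and let $1\le s<n/4$. Let $R(s)$ be the largest $r$ for which some real operator, with any number of measurements, recovers every real matrix of rank at most $r$ but fails on a complex matrix of rank at most $s$. The corresponding number for sparse vectors is less than $s$. For matrices, we prove that
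\[
R(s)=\Big(\frac12-\frac1\pi\Big)n+\frac4\pi s-\Theta\Big(L^{1/3}+\frac{L}{s^2}\Big),\qquad L=n-4s,
\]
with absolute implied constants. We also find the exact limit of $R(s)/n$ for every fixed $s$. The proofs rest on two inequalities between the singular values of a complex matrix and those of its rotated real parts, and on explicit null spaces that nearly attain them.
\end{abstract}

\section{INTRODUCTION}

Low-rank matrices have to be reconstructed from linear measurements in many settings. The unknown is real in some of them, such as collaborative filtering, and complex in others, such as phase retrieval. Given $b=\A(X)$, the standard method \cite{RFP} is nuclear norm minimization:
\begin{align}\label{NNM}
&{\rm minimize\ }\|Y\|_*\nonumber\\
&{\rm subject\ to\ }\A(Y)=b.
\end{align}
If $\A$ has real coefficients, then (\ref{NNM}) can be posed over either field.

The strong null space condition \cite{RXH,OH} characterizes the recovery of all matrices up to a given rank. For a single matrix, Oymak and Hassibi \cite{OH} proposed a weak null space condition in the form of a strict inequality. Yi and Xu \cite{YX} showed by an example that strictness is not necessary, and gave the exact condition for real square matrices. Later work on real matrices described uniqueness through the flat parts of the nuclear norm sphere \cite{HP}, and characterized quadratic growth at the solution \cite{FNP}.

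A necessary and sufficient condition cannot be weakened, so we ask instead how far another step in \cite{YX} can be taken. The complex counterexample there is obtained from the real one by allowing complex multiples of the same null space element, and recovery survives this change. For $\ell_1$ minimization there is a general principle of this kind. Foucart and Gribonval \cite{FG} proved that a real matrix which recovers all real $s$-sparse vectors also recovers all complex $s$-sparse vectors; see also \cite{LL}. For low-rank matrices, real random operators are known to recover complex matrices too \cite[Section 1.1]{KKRT}. We know of no published determination of the complex rank that real recovery alone guarantees.

In this paper, we determine that rank. Let $n$ be the smaller matrix dimension, and fix $0<\alpha<1/2$. As $n\to\infty$, recovery of all real matrices of rank at most $\alpha n$ guarantees recovery of all complex matrices up to rank
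\begin{align}\label{curve}
\frac{\pi}{4}\max\Big\{\alpha-\frac12+\frac1\pi,\ 0\Big\}\,n+o(n),
\end{align}
and no more. The threshold is $\frac12-\frac1\pi=0.1816\ldots$. We also find the true order of the correction term, which is $n^{1/3}$ above the threshold, and the exact asymptotic threshold for each fixed complex rank. These are worst-case statements over all real operators. The operators that show their sharpness have two-dimensional null spaces.

The rest of the paper proceeds as follows. Section \ref{Sec:Prelim} formulates the problem, settles it for a single real matrix, and gives a small example. Section \ref{Sec:Main} states the main theorems and derives them from three lemmas. Section \ref{Sec:Comp} makes the comparison with sparse recovery and with random operators. The lemmas are proved in the Appendix.

\textbf{Notations}: The singular values of $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, continued by zeros. We write
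\[
\|Y\|_{(j)}=\sum_{i\le j}\sigma_i(Y),\qquad \tau_j(Y)=\sum_{i>j}\sigma_i(Y).
\]
The spectral and Frobenius norms are $\|Y\|$ and $\|Y\|_F$. The symbols $\re$, $\im$ and $\overline{Y}$ act entrywise, while $\Her(Y)=(Y+Y^*)/2$ is the Hermitian part. For a complex matrix $Z$, its rotated real parts are $Z_\theta=\re(e^{\ii\theta}Z)$, where $\ii=\sqrt{-1}$. Note that $\|Z_\theta\|_*\le\|Z\|_*$. The average over $\theta\in[0,2\pi)$ is denoted by $\E$, and $x_+=\max\{x,0\}$. The standard singular value inequalities that we use can be found in \cite{Bh}.

\section{PRELIMINARIES}\label{Sec:Prelim}

Let $\A:\mathbb{R}^{n_1\times n_2}\to\mathbb{R}^m$ be linear with null space $\N$, and let $n=\min\{n_1,n_2\}$. The same coefficients define an operator on $\mathbb{C}^{n_1\times n_2}$, whose null space is $\N+\ii\N$. We say that $X$ is \emph{recovered} over a field if it is the unique solution to (\ref{NNM}) over that field.

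We begin with a single real matrix. Suppose
\[
X=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\]
and let $Q$ span $\N$. For real $t$ we have $\|X+tQ\|_*=2\sqrt{1+t^2}$, so $X$ is recovered over $\mathbb{R}$. This is an instance of the equality case discovered in \cite{YX}. However, $\|X+\ii tQ\|_*=2$ for $-1\le t\le1$, so $X$ is not recovered over $\mathbb{C}$. All failures for a single real matrix are of this type.

\begin{prop}\label{Prop:Weak}
Let a real matrix $X$ with compact singular value decomposition $U\Lambda V^T$ be recovered over $\mathbb{R}$. Then $X$ is recovered over $\mathbb{C}$ if and only if $\N$ contains no nonzero matrix $UKV^T$ with $K^T=-K$.
\end{prop}

\begin{proof}
If there is such a matrix, then $U(\Lambda+\ii tK)V^T$ is feasible and has nuclear norm $\Tr\Lambda$ for small real $t$.

Conversely, let $Y\ne X$ be feasible with $\|Y\|_*\le\|X\|_*$. Real recovery gives $\re Y=X$, so $\re\Tr(U^TYV)\ge\|Y\|_*$. We now use the equality argument of \cite[Lemma 3.2]{YX}. If $Y=\sum_j\sigma_jx_jy_j^*$ is a compact singular value decomposition, then $\Tr(U^TYV)=\sum_j\sigma_j(V^Ty_j)^*(U^Tx_j)$. The Cauchy--Schwarz inequality forces $x_j=Ub_j$ and $y_j=Vb_j$ for some unit vectors $b_j$. Hence $Y=UHV^T$ with $H$ Hermitian, and $\im Y=U(\im H)V^T$ is the required element of $\N$.
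\end{proof}

In particular, the passage to $\mathbb{C}$ always works for a real matrix of rank one, as in the example of \cite{YX}. The situation changes when the ground truth itself is complex. To study it we need the following known criterion.

\medskip
\noindent{\bf Strong null space condition (\cite{OH}, \cite[Theorem 4.40]{FR}):} Over either field, every matrix of rank at most $r$ is recovered if and only if
\begin{align}\label{NSC}
\|W\|_{(r)}<\tau_r(W)
\end{align}
for every nonzero $W$ in the null space over that field.
\medskip

For even $p$, let $J_p=\diag(Q,\ldots,Q)\in\mathbb{R}^{p\times p}$. The matrix $I_p+\ii J_p$ has $p/2$ singular values equal to $2$, and the others are zero. Its rotated real parts $\cos\theta\,I_p-\sin\theta\,J_p$ are orthogonal matrices. Now consider the $9\times10$ block diagonal matrix
\[
Z=\diag\big(4\sqrt2\,[\,1\ \ \ii\,],\ I_8+\ii J_8\big),
\]
and let $\re Z$ and $\im Z$ span $\N$. Every element of $\N$ is a multiple of some $Z_\theta$, whose singular values are $4\sqrt2$ and eight ones. Since $4\sqrt2+1<7$, all real matrices of rank at most two are recovered. But the nonzero singular values of $Z$ are $8,2,2,2,2$, so some complex matrix of rank one is not recovered.

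How large can this gap be? For $s\ge1$, we define $R(s)$ to be the largest integer $r\ge0$ for which some real operator on $n_1\times n_2$ matrices recovers all real matrices of rank at most $r$ over $\mathbb{R}$, but does not recover all complex matrices of rank at most $s$ over $\mathbb{C}$. Thus real recovery up to rank $r$ guarantees complex recovery up to rank $s$ exactly when $r>R(s)$.

By (\ref{NSC}), we always have $R(s)<n/2$. If $n$ is even and $s\ge n/4$, the matrix $I_n+\ii J_n$ shows that $R(s)=n/2-1$. The next section treats the range $s<n/4$.

\section{SHARP RANK THRESHOLDS}\label{Sec:Main}

Our main results are Theorems \ref{Thm:Main} and \ref{Thm:Fixed}. The first gives the leading term of $R(s)$ and the order of the correction. We have not optimized its numerical constants.

\begin{thm}\label{Thm:Main}
Let $1\le s<n/4$ and $L=n-4s$. Then
\[
\frac n2-\frac L\pi-4\Big(L^{1/3}+\frac L{s^2}\Big)\ \le\ R(s)\ \le\ \frac n2-\frac L\pi-10^{-6}\Big(L^{1/3}+\frac L{s^2}\Big).
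\]
\end{thm}

Solving for $s$ gives (\ref{curve}). When $s$ is fixed, the correction is of order $n$, and we can identify its coefficient. For integers $k\ge0$, define
\[
\kappa_k=\frac{1}{(k+1)\sin\frac{\pi}{2k+2}}\in\Big(\frac2\pi,1\Big].
\]

\begin{thm}\label{Thm:Fixed}
Let $1\le s<n/4$ and $L=n-4s$. Then
\[
\frac{n-\kappa_sL}{2}-2s-1\ \le\ R(s)\ \le\ \frac{n-\kappa_sL}{2}+\frac s2.
\]
In particular, $R(s)/n\to(1-\kappa_s)/2$ as $n\to\infty$ with $s$ fixed.
\end{thm}

The limit is $(2-\sqrt2)/4=0.1464\ldots$ for $s=1$ and $1/6$ for $s=2$, and it increases to $\frac12-\frac1\pi$.

The proofs need three lemmas. The first two show that $\kappa_k$ is the best constant in a comparison between a matrix and its rotated real parts.

\begin{lem}\label{Lem:Block}
For each $k\ge1$, there is $H\in\mathbb{C}^{k\times(k+1)}$ with $\|H\|_*=1$ and $\|H_\theta\|_*\le\kappa_k$ for all $\theta$.
\end{lem}

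\begin{lem}\label{Lem:Max}
For every $Z\in\mathbb{C}^{n_1\times n_2}$ and $1\le k\le n$,
\[
\kappa_k\|Z\|_{(k)}\le\max_\theta\|Z_\theta\|_{(2k)}.
\]
\end{lem}

Lemma \ref{Lem:Max} is wasteful on $I_p+\ii J_p$, and this loss matters once $s$ is proportional to $n$. The next inequality is an equality on that matrix when $s\le p/2$. It also has a remainder term, which shows that near equality only a few singular values of $Z$ can be much larger than $2$.

\begin{lem}\label{Lem:Excess}
Let $Z\in\mathbb{C}^{n_1\times n_2}$, $1\le s\le n$, and $\Phi(j)=\|Z\|_{(j)}-2j$. There is an integer $0\le\ell\le s$ such that
\[
\Phi(s)+\frac{\ell+(\Phi(s)-\Phi(\ell))_+}{1728}\ \le\ \frac\pi2\ \E\sum_{i=1}^{2s}\big(\sigma_i(Z_\theta)-1\big)_+.
\]
\end{lem}

We will also use the estimates
\begin{align}\label{kappa}
\frac\pi2-\frac1{\kappa_k}\ge\frac1{2(k+1)^2}\quad(k\ge0),\qquad
\kappa_k\le\frac2\pi+\frac1{3(k+1)^2}\quad(k\ge1).
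\end{align}
They follow by putting $y=\pi/(2k+2)$ in the bounds $\sin y/y\le1-y^2/7$ for $0<y\le\pi/2$, and $y/\sin y\le1+y^2/5$ for $0<y\le1$.

\medskip
\emph{Proof for Theorems \ref{Thm:Main} and \ref{Thm:Fixed}:} We first construct operators for the lower bounds, and then treat an arbitrary operator for the upper bounds.

\medskip
\noindent\textbf{Lower bounds:}\\
Fix $1\le k\le s$, and take $H$ from Lemma \ref{Lem:Block}. Let $p$ be the largest even integer with $p\le n-k-1$, and let $a=p-4(s-k)$. Since $n>4s$, we have $a\ge3k-1>0$. Define
\begin{align}\label{Z}
Z=\diag(aH,\ I_p+\ii J_p),
\end{align}
padded with zeros to size $n_1\times n_2$. Choose $\A$ so that $\re Z$ and $\im Z$ span $\N$.

Counting the $k$ singular values of $aH$ and $s-k$ of the singular values equal to $2$, we obtain
\[
\|Z\|_{(s)}\ge a+2(s-k)=\frac{a+p}2=\frac12\|Z\|_*.
\]
So the complex condition (\ref{NSC}) fails at rank $s$.

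On the real side, $\|Z_\theta\|_*=a\|H_\theta\|_*+p$ and $\|Z_\theta\|_{(r)}\le a\|H_\theta\|_*+r$. Therefore
\[
\|Z_\theta\|_{(r)}-\tau_r(Z_\theta)\le\kappa_ka+2r-p,
\]
and the real condition holds whenever $2r<p-\kappa_ka$. From $p\ge n-k-2$ we get
\[
p-\kappa_ka\ge n-\kappa_kL-(1+3\kappa_k)k-2(1-\kappa_k)\ge n-\kappa_kL-4k.
\]
It follows that
\[
R(s)\ge\frac{n-\kappa_kL}2-2k-1.
\]
The choice $k=s$ gives the lower bound in Theorem \ref{Thm:Fixed}. For Theorem \ref{Thm:Main}, choose $k=\min\{s,\lfloor L^{1/3}\rfloor\}$. Then $L/(k+1)^2\le L^{1/3}+L/s^2$ and $2k+1\le3L^{1/3}$, so (\ref{kappa}) gives the claim.

\medskip
\noindent\textbf{Upper bounds:}\\
Let $\A$ satisfy (\ref{NSC}) over $\mathbb{R}$ at rank $r$ and violate it over $\mathbb{C}$ at rank $s$. Put $d=n-2r\ge1$. We have to prove
\begin{align}\label{goal}
d\ge\kappa_sL-s\qquad\text{and}\qquad d\ge\frac{2L}\pi+2\cdot10^{-6}\Big(L^{1/3}+\frac L{s^2}\Big).
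\end{align}
If $r<2s$, then $d>L\ge1$ and both inequalities hold. So assume $r\ge2s$.

Take a nonzero $Z\in\N+\ii\N$ with $\|Z\|_{(s)}\ge\tau_s(Z)$. Every $Z_\theta$ lies in $\N$. If $Z'$ is a best rank-$s$ approximation of $Z$, then $Z'_\theta$ has rank at most $2s$. Hence
\begin{align}\label{tail}
\tau_{2s}(Z_\theta)\le\|(Z-Z')_\theta\|_*\le\tau_s(Z).
\end{align}
Some $Z_\theta$ is nonzero and satisfies (\ref{NSC}), so $\tau_s(Z)>0$. We scale $Z$ so that $\tau_s(Z)=n-2s$. With $\Phi$ as in Lemma \ref{Lem:Excess}, we then have $\Phi(s)\ge L$.

Fix $\theta$, and let $\nu=\tau_r(Z_\theta)/(n-r)$. This is the mean of the $n-r$ smallest of the $n$ singular values of $Z_\theta$. It is at most the mean of the $n-2s$ smallest, so $\nu\le1$ by (\ref{tail}). Also $\sigma_r(Z_\theta)\ge\nu$. For $0\le j\le r$, condition (\ref{NSC}) now gives
\begin{align}\label{head}
\|Z_\theta\|_{(j)}\le\|Z_\theta\|_{(r)}-(r-j)\nu\le(n-r)\nu-(r-j)\nu\le d+j.
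\end{align}
Together with Lemma \ref{Lem:Max}, this yields
\begin{align}\label{Phi}
\Phi(j)\le\frac{d+2j}{\kappa_j}-2j,\qquad 0\le j\le s,
\end{align}
where the case $j=0$ is trivial. Taking $j=s$, we find $d\ge\kappa_sL-2(1-\kappa_s)s$. This proves the first inequality in (\ref{goal}).

For the second, let $g=\pi d/2-\Phi(s)$. By (\ref{head}), we have $\sum_{i\le2s}(\sigma_i(Z_\theta)-1)_+\le d$ for every $\theta$. Lemma \ref{Lem:Excess} therefore provides $0\le\ell\le s$ with
\begin{align}\label{rem}
\ell+(\Phi(s)-\Phi(\ell))_+\le1728\,g.
\end{align}
In particular, $g\ge0$. By (\ref{Phi}), we have $\Phi(\ell)\le d/\kappa_\ell+2\ell$, and so
\[
\frac{\pi d}2-g=\Phi(s)\le\frac d{\kappa_\ell}+3456\,g.
\]
By (\ref{kappa}), this implies
\begin{align}\label{dg}
d\le7000(\ell+1)^2g.
\end{align}

We use (\ref{dg}) twice. First, $\ell\le s$ gives $g\ge d/(28000s^2)$. Second, if $\ell\ge1$, then (\ref{rem}) gives $d\le28000\cdot1728^2g^3$, while if $\ell=0$, then $g\ge d/7000$. In both cases $g\ge d^{1/3}/7000$.

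Finally, $\pi d/2=\Phi(s)+g\ge L+g$. Thus $d\ge L/2$, and the two bounds on $g$ give
\[
L^{1/3}+\frac L{s^2}\le14000\,g+56000\,g=70000\,g.
\]
Substituting this into $d\ge\frac2\pi(L+g)$ proves the second inequality in (\ref{goal}).\hfill$\square$

\section{Comparisons with sparse recovery and with random operators}\label{Sec:Comp}

Each coordinate of a complex vector $z$ satisfies $\E|\re(e^{\ii\theta}z_j)|=\frac2\pi|z_j|$. Averaging the real $\ell_1$ null space condition over $\theta$ therefore produces the same factor on both sides, and the complex condition follows \cite{FG,LL}. For matrices, the ratio $\E\|Z_\theta\|_*/\|Z\|_*$ is not constant. It equals $2/\pi$ on diagonal matrices and $1$ on $I_p+\ii J_p$. The construction (\ref{Z}) places the large singular values in a block with a small ratio, and the remaining ones in a block with ratio one. The first block uses about $k$ dimensions to come within order $k^{-2}$ of $2/\pi$, and balancing $k$ against $L/k^2$ produces the term $L^{1/3}$.

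Our extremal operators take $n_1n_2-2$ measurements, and we do not determine the thresholds under a limit on $m$. However, complex recovery can fail even when $m$ has the same order as for a Gaussian operator.

\begin{prop}
There is an absolute constant $C$ with the following property. For $1\le r\le n/C$, some real operator on $n\times n$ matrices with at most $Cnr$ measurements recovers all real matrices of rank at most $r$, but fails on a complex matrix of rank one.
\end{prop}

\begin{proof}
Take $Z$ from (\ref{Z}) with $k=s=1$, so that $a=p\ge n-3$. For $1<q<p$, there is a subspace of $\mathbb{R}^{p\times p}$ of codimension $O(pq)$ on which $\|Y\|_F\le9q^{-1/2}\|Y\|_*$. This is \cite[Theorem 1]{KKRT} with $\rho=1/2$, applied to null space elements. With $q=360^2r$, it gives $\|Y\|_{(r)}\le\|Y\|_*/40$.

Let $\N_0$ consist of the elements of this subspace that are orthogonal to $I_p$ and $J_p$. Let $\N$ consist of the matrices $W=tZ_\theta+\diag(0,Y)$ with $t\ge0$ and $Y\in\N_0$. This is a subspace of codimension $O(nr)$, and $Z$ still violates the complex condition at rank one.

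Let $B$ be the $p\times p$ block of a nonzero $W\in\N$. Pairing $B$ with $\cos\theta\,I_p-\sin\theta\,J_p$ gives $\|B\|_*\ge tp$. Hence $\|Y\|_*\le2\|B\|_*$ and $B\ne0$. Therefore
\[
\|W\|_{(r)}-\tau_r(W)\le\frac{tp}{\sqrt2}+2\|B\|_{(r)}-\|B\|_*\le\Big(\frac1{\sqrt2}+\frac{2r}p+\frac1{10}-1\Big)\|B\|_*,
\]
which is negative when $C$ is large enough.
\end{proof}

\section*{Appendix}

The proofs of Lemmas \ref{Lem:Max} and \ref{Lem:Excess} share the following setup. For any matrix $Y$, write
\[
\widehat Y=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}.
\]
Its nonzero singular values are those of $Y$, each repeated twice. Since $\widehat Z$ is complex symmetric, $\Her(e^{\ii\theta}\widehat Z)=\widehat{Z_\theta}$. Let the columns of $U$ and $V$ be $k$ leading pairs of left and right singular vectors of $Z$, and let $T=\widehat{UV^*}$. Then $T$ is a partial isometry of rank $2k$, and
\begin{align}\label{pair}
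\Tr(T^*\widehat Z)=2\|Z\|_{(k)}.
\end{align}
We denote by $\Pi$ the orthogonal projection onto the sum of the ranges of $T$ and $T^*$. It has rank at most $4k$, and $\Pi T\Pi=T$.

\section{Proof for Lemma \ref{Lem:Block}}

We use sine weights of the kind found in Gr\"unbaum's tridiagonal matrices for discrete prolate sequences \cite{Gr}. Let $N=2k+2$, $u_j=\sin(\pi j/N)$ and $w_j=u_ju_{j+1}$. Then
\[
w_j=w_{2k+1-j},\qquad\sum_{j=1}^{2k}w_j=\frac N2\cos\frac\pi N.
\]
Let $A,B\in\mathbb{R}^{k\times(k+1)}$ have entries $A_{j,j}=w_{2j-1}$ and $B_{j,j+1}=w_{2j}$, and zeros elsewhere. If $P_q$ is the $q\times q$ permutation matrix that reverses the coordinates, then $B=P_kAP_{k+1}$. In particular, $2\|A\|_*=\frac N2\cos\frac\pi N$.

The matrix $\Omega_q=(I+\ii P_q)/\sqrt2$ is unitary and satisfies $\overline{\Omega_q}=-\ii\Omega_qP_q$. So
\[
H=\frac{\Omega_kA\overline{\Omega_{k+1}}}{\|A\|_*}\qquad\text{satisfies}\qquad\overline H=\frac{\Omega_kB\overline{\Omega_{k+1}}}{\|A\|_*}.
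\]
The phases of a bidiagonal matrix can be removed by diagonal unitary matrices on its two sides. Hence
\[
\|H_\theta\|_*=\frac{\|e^{\ii\theta}A+e^{-\ii\theta}B\|_*}{2\|A\|_*}=\frac{\|A+B\|_*}{\frac N2\cos\frac\pi N}.
\]
It remains to prove $\|A+B\|_*\le\cot(\pi/N)$.

After a permutation, $\widehat{A+B}$ is tridiagonal with zero diagonal and off-diagonal entries $w_1,\ldots,w_{2k}$. Add a zero row and a zero column with index $0$. Since $u_0=0$, the result equals $\Sigma(C+C^*)\Sigma$, where $\Sigma=\diag(u_0,\ldots,u_{N-1})$ and
\[
Ce_j=e_{j+1}\quad(0\le j<N-1),\qquad Ce_{N-1}=\ii^Ne_0.
\]
The unitary matrix $C$ has eigenvalues $\ii e^{2\pi\ii j/N}$. Its unit eigenvectors $v_j$ have entries of modulus $N^{-1/2}$, so $\|\Sigma v_j\|^2=1/2$. Expanding $C+C^*$ in these eigenvectors gives
\[
2\|A+B\|_*\le\sum_{j=0}^{N-1}2\Big|\sin\frac{2\pi j}N\Big|\,\|\Sigma v_j\|^2=2\cot\frac\pi N.
\]
This proves the lemma.

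\section{Proof for Lemma \ref{Lem:Max}}

We combine a perimeter argument, like the one used for vectors in \cite{FG}, with a finite spectral resolution of a contraction. Such resolutions are familiar from \cite{Cl,GW}, and we derive the form that we need.

Write $T=T_1T_2$, where
\[
T_1=\begin{bmatrix}U&0\\0&\overline V\end{bmatrix},\qquad T_2=\begin{bmatrix}0&V^*\\U^T&0\end{bmatrix}.
\]
The $2k\times2k$ contraction $T_2T_1$ has zero diagonal blocks, so its characteristic polynomial is even. Moreover, $Tq(T)=T_1q(T_2T_1)T_2$ for every polynomial $q$. Fix $0<t<1$. By the Cayley--Hamilton theorem, there are $\lambda_1,\ldots,\lambda_k$ in the open unit disc such that
\[
\beta(z)=z\prod_{j=1}^k\frac{z^2-\lambda_j}{1-\overline{\lambda_j}z^2}\qquad\text{satisfies}\qquad\beta(tT)=0.
\]

The function $\psi(z)=z\beta(z)$ is an even Blaschke product of degree $2k+2$. On the unit circle, $z\psi'(z)/\psi(z)=|\psi'(z)|>0$. So the equation $\psi=1$ has $2k+2$ distinct roots, all on the circle. We list them in cyclic order as $\zeta_0,\ldots,\zeta_{2k+1}$, so that $\zeta_{j+k+1}=-\zeta_j$.

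Let $m_j=1/|\psi'(\zeta_j)|$. Since $1/(1-\psi)$ vanishes at infinity, partial fractions give
\[
\sum_j\frac{m_j}{1-\overline{\zeta_j}z}=\frac1{1-\psi(z)}.
\]
Expanding at zero shows that $\sum_jm_j=1$ and $\sum_jm_j\zeta_j=0$. It follows that
\[
\sum_j\frac{m_j\zeta_j}{1-\overline{\zeta_j}z}=\frac z{1-\psi(z)},\qquad
\sum_j\frac{m_j\overline{\zeta_j}}{1-\overline{\zeta_j}z}=\frac{\beta(z)}{1-\psi(z)}.
\]
At $z=tT$, the right sides of these three identities are $I$, $tT$ and $0$. Put $G_j=(I-\overline{\zeta_j}tT)^{-1}$ and
\[
K_j=m_j(G_j+G_j^*-I)=m_jG_j^*(I-t^2T^*T)G_j\succeq0.
\]
The three identities then give
\begin{align}\label{res}
\sum_jK_j=I,\qquad\sum_j\zeta_jK_j=tT.
\end{align}

For $1\le l\le k+1$, let $\gamma_l=(\zeta_l-\zeta_{l-1})/2$. For $0\le j\le k$ we have $\zeta_j=\sum_{l\le j}\gamma_l-\sum_{l>j}\gamma_l$. So every root has the form $\zeta_j=\sum_l\varepsilon_{jl}\gamma_l$ with $\varepsilon_{jl}=\pm1$. The $k+1$ arcs from $\zeta_0$ to $\zeta_{k+1}$ have total length $\pi$, and concavity of the sine gives
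\[
\sum_l|\gamma_l|\le(k+1)\sin\frac\pi{2k+2}=\frac1{\kappa_k}.
\]
By (\ref{res}), each $S_l=\Pi\big(\sum_j\varepsilon_{jl}K_j\big)\Pi$ is a Hermitian contraction of rank at most $4k$, and $tT=\sum_l\gamma_lS_l$. Write $\overline{\gamma_l}=|\gamma_l|e^{\ii\theta_l}$. Then (\ref{pair}) gives
\[
2t\|Z\|_{(k)}=\sum_l|\gamma_l|\Tr\big(S_l\widehat{Z_{\theta_l}}\big)\le\frac2{\kappa_k}\max_\theta\|Z_\theta\|_{(2k)}.
\]
Letting $t\to1$ proves the lemma.

\section{Proof for Lemma \ref{Lem:Excess}}

Take $T$ as in the setup, built from $s$ pairs of singular vectors. We construct a test matrix from the arctangent, which is the extremal function in the harmonic Schwarz lemma \cite{He}. Write $\arctan z=\sum_{j\ge1}a_jz^j$, so that $a_1=1$, $|a_j|=1/j$ for odd $j$, and $a_j=0$ for even $j$. Define
\[
S(\theta)=\Her\Big(\sum_{j\ge1}a_je^{\ii j\theta}T^j\Big).
\]
The series converges in $L^2$, and statements about $S(\theta)$ are meant for almost every $\theta$.

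By Sz.-Nagy's dilation theorem \cite{NF}, the powers of the contraction $T$ are compressions of the powers of one unitary operator. Since $|\re\arctan z|\le\pi/4$ in the unit disc, we get $\|\Her(\arctan(te^{\ii\theta}T))\|\le\pi/4$ for $0<t<1$. These matrices converge to $S(\theta)$ in $L^2$ as $t\to1$, so $\|S(\theta)\|\le\pi/4$.

Also, $S(\theta)=\Pi S(\theta)\Pi$ has rank at most $4s$, and $\E[e^{\ii\theta}S(\theta)]=T^*/2$. By (\ref{pair}) and von Neumann's trace inequality,
\begin{align}\label{vN}
\|Z\|_{(s)}=\E\Tr\big(S(\theta)\widehat{Z_\theta}\big)\le\E\|S(\theta)\|_*+\E\sum_{i=1}^{2s}c_i(\theta)\big(\sigma_i(Z_\theta)-1\big)_+,
\end{align}
where $c_i(\theta)=\sigma_{2i-1}(S(\theta))+\sigma_{2i}(S(\theta))\le\pi/2$. We estimate the two terms in turn.

\medskip
\noindent\textbf{The first term.} With respect to $(\ker T)^\perp\oplus\ker T$, we have
\[
T=\begin{bmatrix}M&0\\D&0\end{bmatrix},\qquad M^*M+D^*D=I_{2s}.
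\]
Let $\mu=\|M\|_F$. Then $\|D\|_F^2=2s-\mu^2$ and $\|M^j\|_F\le\mu$ for $j\ge1$. The identity $\|DM^j\|_F^2=\|M^j\|_F^2-\|M^{j+1}\|_F^2$ gives $\sum_{j\ge1}\|DM^j\|_F^2\le\mu^2$. We can write
\begin{align}\label{S}
S(\theta)=\Her\left(\begin{bmatrix}F(\theta)&0\\e^{\ii\theta}D+G(\theta)&0\end{bmatrix}\right),
\end{align}
where $F(\theta)=\Her(\sum_{j\ge1}a_je^{\ii j\theta}M^j)$ and $G(\theta)=\sum_{j\ge3}a_je^{\ii j\theta}DM^{j-1}$. By Parseval's identity and $\sum_ja_j^2=\pi^2/8$,
\begin{align}\label{FG}
\E\|F(\theta)\|_F^2+\E\|G(\theta)\|_F^2\le\Big(\frac{\pi^2}{16}+\frac19\Big)\mu^2\le\frac34\mu^2.
\end{align}

Taking the Hermitian part does not increase the nuclear norm. The block matrix in (\ref{S}) has at most $2s$ nonzero singular values, and we apply $\sigma\le(1+\sigma^2)/2$ to each of them. Since $e^{\ii\theta}D$ and $G(\theta)$ are orthogonal in $L^2$, we obtain
\begin{align}\label{first}
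\E\|S(\theta)\|_*\le s+\frac12\Big(2s-\mu^2+\frac34\mu^2\Big)=2s-\frac{\mu^2}8.
\end{align}

\noindent\textbf{The second term.} Let $\Delta(\theta)$ be the right side of (\ref{S}) with $e^{\ii\theta}D$ deleted. Then $\|S(\theta)-\Delta(\theta)\|\le1/2$, and $\E\|\Delta(\theta)\|_F^2\le\frac34\mu^2$ by (\ref{FG}).

Let $\Gamma$ be the set of $\theta$ for which both $\|\Delta(\theta)\|_F^2$ and $\|\Delta(\theta+\pi/2)\|_F^2$ are at most $3\mu^2$. By Markov's inequality, $\Gamma$ has probability at least $1/2$; if $\mu=0$, it has probability one. Because $\Delta(\theta+\pi)=-\Delta(\theta)$, the set $\Gamma$ is invariant under the shift by $\pi/2$.

Put $k=\lfloor108\mu^2\rfloor$. For $\theta\in\Gamma$ and $j>k$,
\[
\sigma_j(S(\theta))\le\frac12+\frac{\|\Delta(\theta)\|_F}{\sqrt j}\le\frac23.
\]
Hence $c_i(\theta)\le\frac43<\frac\pi2-\frac15$ for $\theta\in\Gamma$ and $i>k$. Define
\[
\eta(\theta)=\sum_{k<i\le2s}\big(\sigma_i(Z_\theta)-1\big)_+,\qquad x=\min_\theta\big(\eta(\theta)+\eta(\theta+\pi/2)\big)\ge0.
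\]
The invariance of $\Gamma$ gives $\E[1_\Gamma\,\eta]\ge x/4$. Substituting this and (\ref{first}) into (\ref{vN}), we find
\begin{align}\label{almost}
\Phi(s)+\frac k{864}+\frac x{20}\le\frac\pi2\ \E\sum_{i=1}^{2s}\big(\sigma_i(Z_\theta)-1\big)_+.
\end{align}

\noindent\textbf{The choice of $\ell$.} Let $\ell=\min\{2k,s\}$, so that $k/864\ge\ell/1728$. By (\ref{almost}), it suffices to show that $\Phi(s)-\Phi(\ell)\le x$. This is clear if $\ell=s$, so suppose $\ell=2k<s$.

Choose $\theta$ attaining the minimum $x$. Subtract from $Z_\theta$ and $Z_{\theta+\pi/2}$ their best rank-$k$ approximations, and call the remainders $Y_1$ and $Y_2$. Since $e^{\ii\theta}Z=Z_\theta-\ii Z_{\theta+\pi/2}$, this matrix differs from $Y_1-\ii Y_2$ by a matrix of rank at most $\ell$. Weyl's inequality gives
\[
\sum_{\ell<i\le s}\sigma_i(Z)\le\|Y_1\|_{(s-\ell)}+\|Y_2\|_{(s-\ell)}\le2(s-\ell)+x.
\]
This is the required bound, and the lemma follows.

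\begin{thebibliography}{99}
\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Cl} D. N. Clark, ``One dimensional perturbations of restricted shifts,'' \emph{J. Analyse Math.}, vol. 25, 1972.
\bibitem{FNP} J. Fadili, T. T. A. Nghia, and D. N. Phan, ``Geometric characterizations for strong minima with applications to nuclear norm minimization problems,'' arXiv:2308.09224.
\bibitem{FG} S. Foucart and R. Gribonval, ``Real versus complex null space properties for sparse vector recovery,'' \emph{C. R. Acad. Sci. Paris, Ser. I}, vol. 348, pp. 863--865, 2010.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GW} H.-L. Gau and P. Y. Wu, ``Numerical range of $S(\phi)$,'' \emph{Linear Multilinear Algebra}, vol. 45, 1998.
\bibitem{Gr} F. A. Gr\"unbaum, ``Eigenvectors of a Toeplitz matrix: discrete version of the prolate spheroidal wave functions,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 2, 1981.
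\bibitem{He} E. Heinz, ``On one-to-one harmonic mappings,'' \emph{Pacific J. Math.}, vol. 9, 1959.
\bibitem{HP} T. Hoheisel and E. Paquette, ``Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization,'' arXiv:2205.08442.
\bibitem{KKRT} M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, ``Stable low-rank matrix recovery via null space properties,'' arXiv:1507.07184.
\bibitem{LL} M.-J. Lai and Y. Liu, ``The null space property for sparse recovery from multiple measurement vectors,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 30, 2011.
\bibitem{OH} S. Oymak and B. Hassibi, ``New null space results and recovery thresholds for matrix rank minimization,'' arXiv:1011.6326.
\bibitem{RFP} B. Recht, M. Fazel, and P. A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Review}, vol. 52, 2010.
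\bibitem{RXH} B. Recht, W. Xu, and B. Hassibi, ``Null space conditions and thresholds for rank minimization,'' \emph{Math. Program.}, vol. 127, 2011.
\bibitem{NF} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{YX} J. Yi and W. Xu, ``Necessary and sufficient null space condition for nuclear norm minimization in low-rank matrix recovery,'' arXiv:1802.05234; \emph{IEEE Trans. Inf. Theory}, vol. 66, pp. 6597--6604, 2020.
\end{thebibliography}

\end{document}
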